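# Sharpness-Aware Minimization with a Loose Polyak Lower Bound: An Exact Convergence Threshold Set by the Flattest Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is used to find flat minima, and Polyak-type schedulers were recently proposed to remove its learning-rate tuning. Their theory does not say which minimizer is selected. When the lower bound supplied to the scheduler is loose, it gives convergence only to a neighborhood. We address both questions for unnormalized SAM on smooth convex objectives with a Lipschitz Hessian.

Let $\lambda^*$ be the infimum of the top Hessian eigenvalue over all minimizers, $\rho$ the sharpness radius, and $\gamma_b$ the step-size cap. If $\gamma_b\lambda^*(1+\rho\lambda^*)<2$ and the lower bound is slightly loose, the scheduler converges exactly, from every initialization, at rate $\mathcal O(1/T)$. Under arbitrarily small summable noise, the sharpness $\lambda$ of its limit satisfies $\gamma_b\lambda(1+\rho\lambda)\le2$ almost surely. Above the threshold, the noisy iterates almost surely do not converge. With a self-tuned cap and a bounded solution set, the last iterate converges to the set of globally flattest minimizers. None of these results needs an eigengap or a manifold of minimizers, and all include gradient descent. We also prove exact convergence for mini-batches under interpolation.

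## 1. Introduction

Overparameterized models have many solutions with the same training loss, and the optimizer decides which one is returned. Sharpness-Aware Minimization (Foret et al., 2021) is designed to favor flat solutions. A step-size rule for SAM should therefore be judged by the sharpness of its limit as well as by its rate.

We consider the problem $\min_{x\in\mathbb R^d}f(x)$. Throughout, $f$ is convex and $L$-smooth, its Hessian is $M$-Lipschitz in operator norm ($M>0$), and its set of minimizers $X^*$ is non-empty. We write $f^*=\min f$ and
$$\lambda(x)=\lambda_{\max}(\nabla^2f(x)),\qquad \lambda^*=\inf_{x\in X^*}\lambda(x).$$

Sharpness can vary over $X^*$ even though $f$ is convex. For example, let $C(u)$ be affine in $u$ and positive definite on the closed unit ball. Let $f(w,u)$ equal $\frac12w^\top C(u)^{-1}w+[\|u\|^2-1]_+^3$ near $X^*=\{0\}\times\{\|u\|\le1\}$. The flattest minimizer then solves the semidefinite program $\max_{\|u\|\le1}\lambda_{\min}(C(u))$, where the extreme eigenvalue can be multiple.

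Unnormalized SAM (Andriushchenko & Flammarion, 2022) with radius $0\le\rho<1/L$ is
$$e^t=x^t+\rho\nabla f(x^t),\qquad y^{t+1}=x^t-\gamma_t\nabla f(e^t),\qquad x^{t+1}=y^{t+1}+\xi^t.\tag{USAM}$$
The $\xi^t$ are independent and uniform on centered balls of radii $\nu_t=\nu/(t+1)^2$. The usual method has $\nu=0$. Our flatness results take $\nu>0$, however small, because a noiseless run started at a sharp minimizer never moves.

Given a lower bound $\ell^*\le f^*$ and a cap $\gamma_b>0$, Oikonomou & Loizou (2026) proposed
$$\gamma_t=\min\left\{\frac{f(e^t)-\ell^*-\rho\langle\nabla f(e^t),\nabla f(x^t)\rangle}{\|\nabla f(e^t)\|^2},\ \gamma_b\right\}.\tag{PS}$$
This is the full-batch form of their Stochastic Polyak Scheduler. We set $\gamma_t=\gamma_b$ when $\nabla f(e^t)=0$, call $\delta=f^*-\ell^*$ the *slack*, and put
$$h(s)=s(1+\rho s),\qquad \omega=1-L\rho .$$
A minimizer $x$ is linearly stable for USAM with constant step $\gamma$ when $\gamma h(\lambda(x))\le2$ (Agarwala & Dauphin, 2023).

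**On Polyak steps with a loose lower bound.** For large caps, the guarantees for these rules give a neighborhood proportional to $\delta$ (Polyak, 1969; Loizou et al., 2021; Orvieto et al., 2022; Oikonomou & Loizou, 2026). Orabona & D'Orazio (2025) show that this neighborhood can be real: slack can destabilize the minimizer and create cycles, and a large cap does not prevent it.

**On convergence to flat minima.** Oscillations across a valley of minimizers cause a drift toward lower sharpness (Arora et al., 2022; Bartlett et al., 2023; Damian et al., 2023; Wen et al., 2023). MacDonald et al. (2025) and MacDonald & Vidal (2026) show that gradient descent (GD) changes regime at the stability threshold of a flattest minimum. Their theorems hold near that minimum, and the second paper lists global convergence as open. Caporali et al. (2026) obtain convergence to a local minimum of sharpness with a damped fourfold Polyak step, started near a Morse–Bott manifold. These analyses allow non-convex losses but are local.

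For convex losses, Zhang et al. (2025) show that a zeroth-order method approximately minimizes the Hessian trace. Schliserman et al. (2025) give a convex example on which SAM stops at a sharp minimum.

**Table 1.** Closely related guarantees.

| Work | Step size | Problem class | Start | Guarantee |
|---|---|---|---|---|
| Oikonomou & Loizou (2026) | (PS) | Convex | Any | $\mathcal O(1/T+\delta)$, no sharpness bound |
| MacDonald & Vidal (2026) | Constant | Least squares, simple top eigenvalue | Near a flat minimum | Local threshold |
| Caporali et al. (2026) | Damped Polyak | Morse–Bott | Near $X^*$ | Locally flattest minimizer |
| **Theorems 3.1, 3.2** | (PS) | Convex, Lipschitz Hessian | Any | $\mathcal O(1/T)$, global threshold, flat limit |
| **Theorem 3.4** | (PS), self-tuned cap | Same, bounded $X^*$ | Any | Globally flattest minimizers |

### 1.1 Main Contributions

**A descent property toward flat minimizers.** We construct a potential that decreases whenever the step is stable at *some* minimizer. That minimizer may be far away, and all minimizers near the current iterate may be unstable.

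**An exact threshold.** For small positive slack, the threshold for convergence of (PS) is $\gamma_b=2/h(\lambda^*)$. Below it the neighborhood term disappears, and caps just below it select nearly flattest minimizers. With zero slack, sharpness cannot fall appreciably once the iterates are near $X^*$.

**Convergence to the flattest minimizers.** A feedback rule for the cap reaches the globally flattest minimizers without knowing $\lambda^*$ or $M$. To our knowledge, this result and the threshold are new even for GD ($\rho=0$).

**Stochastic guarantees.** Under interpolation, slightly loose lower bounds create no neighborhood. The admissible cap depends on the mini-batch curvatures at a single minimizer.

## 2. Polyak Schedulers with Slack

This section introduces notation and three properties of (PS). They are proved in Appendix B.

### 2.1 Exact Lower Bounds

For a point $x$ and a step $\gamma$, write
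$$\Delta=f(x)-f^*,\quad g=\nabla f(x),\quad e=x+\rho g,\quad G=\nabla f(e),\quad x^+=x-\gamma G,$$
$$A=f(e)-f^*-\langle G,e-x\rangle,\qquad q=\gamma\|G\|^2 .$$
A subscript $t$ means evaluation at $(x^t,\gamma_t)$. The scheduler ensures $q_t\le A_t+\delta$, with equality when $\gamma_t<\gamma_b$.

**Proposition 2.1 (No slack, no flattening).** *Let $\delta=0$, and let $\hat x$ be the projection of $x^0$ onto $X^*$. For every cap and every $t$,*
$$\lambda(x^t)\ge\lambda(\hat x)-M\big(\|x^0-\hat x\|+2\nu\big).$$

Thus, with an exact lower bound, the SAM perturbation cannot move the iterates away from a sharp minimizer.

### 2.2 Descent toward a Flat Minimizer

Fix a sharpness level $\Lambda>0$, a margin $\varepsilon\in(0,1]$ and a number $0<\gamma_{\min}\le\omega/(4L)$. Define
$$\bar\gamma=\frac2{h(\Lambda)},\qquad \delta_0=\omega\gamma_{\min}\Big(\frac{\varepsilon\Lambda^2}{48M}\Big)^2,\qquad F(x)=f(x)-f^*+\frac\rho2\|\nabla f(x)\|^2.\tag{1}$$

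**Proposition 2.2 (Descent property).** *Suppose $\rho\Lambda\le1$ and $z\in X^*$ satisfies $\lambda(z)\le(1-\varepsilon)\Lambda$. Let $0<\delta\le\delta_0$ and $\tau=4\delta/\omega$. There is $c\in[\bar\gamma/3,1/\Lambda]$, depending only on $\rho$ and $\Lambda$, such that*
$$\Phi(x)=\|x-z\|^2-c\min\{F(x),\tau\}$$
*satisfies*
$$\Phi(x^+)\le\Phi(x)-\frac{\varepsilon}{2\Lambda}\min\{q,\tau\}\tag{2}$$
*for every $x\in\mathbb R^d$ and every $\gamma\in[\gamma_{\min},\bar\gamma]$ with $q\le A+\delta$.*

The loss enters $\Phi$ with a negative sign. An unstable step can increase the distance to $z$, but it then also increases $F$, by enough to compensate. The Polyak condition $q\le A+\delta$ confines such steps to the region of small loss, which allows us to truncate $F$.

### 2.3 A Certificate of Flatness

**Proposition 2.3 (Quiet windows are flat).** *Fix integers $t,W\ge1$ and numbers $\sigma,\varepsilon,\nu>0$. Suppose steps $t,\dots,t+W-1$ use a slack of at least $\sigma$ and a common cap $b\ge\rho$, both chosen before $\xi^{t-1}$ is drawn. Put $r=2\sqrt{Wb\sigma}+\sum_{j\ge t-1}\nu_j$, and assume $9bMrW\le1$. Conditionally on $\xi^0,\dots,\xi^{t-2}$, the event*
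$$\sum_{j=t}^{t+W-1}q_j<\sigma\quad\text{and}\quad b\,h(\lambda(y^t))\ge2(1+\varepsilon)$$
*has probability at most $4r\sqrt d\,(1+2\varepsilon)^{-W}/\nu_{t-1}$.*

## 3. Convergence Analysis

We now state the main results, which are proved in Appendix C. For a fixed cap, we take $\gamma_{\min}=\min\{\gamma_b,\omega/(4L)\}$ in (1). We write $\bar x^T=\frac1T\sum_{t<T}x^t$.

### 3.1 Deterministic

We begin with full-batch gradients.

**Theorem 3.1 (Exact convergence).** *Suppose $\rho\Lambda\le1$, $\gamma_b\le2/h(\Lambda)$, and some $z\in X^*$ has $\lambda(z)\le(1-\varepsilon)\Lambda$. Let $0<\delta\le\delta_0$ and $\nu\ge0$. For every $x^0$ and every realization of the noise, USAM with (PS) converges to a minimizer, and*
$$f(\bar x^T)-f^*\le\frac{5R^2}{\varepsilon\omega\gamma_{\min}T},\qquad R=4\nu+\Big(\|x^0-z\|^2+\frac{8\delta}{\omega\Lambda}+\frac{8L\nu^2}{\Lambda}\Big)^{1/2}.$$

With $\nu=0$, this concerns the unmodified scheduler. The slack is fixed and the cap may be much larger than $2/L$, yet there is no neighborhood term. The next theorem shows that this range of caps is the largest possible, up to its endpoint, and describes the limit.

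**Theorem 3.2 (Threshold and selection).** *Let $\nu>0$.*

1. *If $\gamma_bh(\lambda^*)<2$, there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every $x^0$, the iterates converge to some $x^\infty\in X^*$. Almost surely, $\gamma_bh(\lambda(x^\infty))\le2$.*
2. *If $\gamma_bh(\lambda^*)>2$, then for every $\delta>0$ and every $x^0$, the iterates almost surely do not converge.*

In particular, if $\lambda^*>0$ and $\varepsilon\in(0,1)$, the cap $\gamma_b=2(1-\varepsilon)/h(\lambda^*)$ gives
$$\lambda^*\le\lambda(x^\infty)\le\lambda^*/(1-\varepsilon).$$
The selection also has a finite-time form.

**Corollary 3.3 (Few sharp iterates).** *In the setting of Theorem 3.1, let $\gamma_b\ge\rho$, let $T,W\ge1$ be integers, and let $0<\nu\le1/(36M\gamma_bW)$. With probability at least $1-T^3\sqrt d\,(1+2\varepsilon)^{-W}/(M\gamma_b\nu)$, all but at most*
$$\frac{2\Lambda R^2W}{\varepsilon}\max\Big\{\frac1\delta,\ (36M)^2(\gamma_bW)^3\Big\}$$
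*of the indices $1\le t\le T$ satisfy $\gamma_bh(\lambda(x^t))\le2(1+\varepsilon)+1/W$.*

It suffices to take $W$ of order $1/\varepsilon$ times a logarithm. The number of sharp iterates is then polylogarithmic in $d$ and $T$.

**Remark (The slack must be small).** Take $\rho=0$ and $\gamma_b=2/\Lambda$. Let $f$ be the even function on $\mathbb R$ with $f(0)=0$ and $f''(x)=\min\{(1-\varepsilon)\Lambda+M|x|,\,2\Lambda\}$. At $x=2\varepsilon\Lambda/M$ we have $f'(x)=\Lambda x$. Hence $\pm x$ is a cycle of noiseless (PS) whenever $\delta\ge8\varepsilon^2\Lambda^3/M^2$. Here $L=2\Lambda$, so on this family $\delta_0$ is optimal up to an absolute constant.

We next remove the need to know $\lambda^*$ and $M$. Growing the cap geometrically follows the smoothing heuristic of Loizou et al. (2021).

**Self-tuned cap.** Choose $b_1>0$ with $\rho\le b_1\le1/L$. Epoch $k=1,2,\dots$ runs $W_k$ steps of USAM with (PS), using cap $b_k$ and lower bound $f^*-\delta_k$, where
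$$W_k=\lceil k^{1/10}\rceil,\qquad\delta_k=k^{-1/2},\qquad\varepsilon_k=k^{-1/20}.$$
The epoch is *quiet* if the sum of its $q_t$ is less than $\delta_k$. Set
$$b_{k+1}=\begin{cases}\min\{(1+\varepsilon_k)b_k,\ b_1/\varepsilon_k\}&\text{if epoch }k\text{ is quiet},\\ b_1&\text{otherwise.}\end{cases}$$

**Theorem 3.4 (Convergence to the flattest minimizers).** *Suppose $X^*$ is bounded and $\nu>0$. Let $Z^*=\{z\in X^*:\lambda(z)=\lambda^*\}$. With the self-tuned cap, for every $x^0$, almost surely*
$$\operatorname{dist}(x^t,Z^*)\to0.$$
*In particular, $f(x^t)\to f^*$ and $\lambda(x^t)\to\lambda^*$.*

For $\rho>0$ one may take $b_1=\rho$. The method then needs only $f^*$ and a radius below $1/L$, as does the deterministic scheduler of Oikonomou & Loizou (2026). It uses no additional gradient evaluations.

### 3.2 Stochastic

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i$ is convex and $L$-smooth with an $M$-Lipschitz Hessian. Assume that the $f_i$ have a common minimizer. Each step draws an independent uniform mini-batch $S$ of fixed size and applies (USAM) and (PS) to the batch average $f_S$, with $\nu=0$. The lower bounds satisfy $0\le\min f_S-\ell_S^*\le\delta$. Suppose some $z\in X^*$ satisfies
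$$\lambda_{\max}(\nabla^2f_S(z))\le(1-\varepsilon)\Lambda\qquad\text{for every mini-batch }S.\tag{3}$$

**Theorem 3.5 (Quadratic growth).** *Assume (3), $\rho\Lambda\le1$ and $\gamma_b\le2/h(\Lambda)$. Suppose $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$, with $\mu>0$, on an open ball centered at $z$ and containing $x^0$. There are $a,\delta'>0$ such that, for every $\delta\in(0,\delta']$, with probability at least $1-e^{-a/\delta}$, the iterates converge to a minimizer and $\sum_t(f(x^t)-f^*)<\infty$.*

The growth condition can be dropped at the cost of a factor of at most two in the cap.

**Theorem 3.6 (Convex case).** *Assume (3), $\gamma_b\le1/\Lambda$ and $\delta\le\delta_0$. Then*
$$\mathbb E[f(\bar x^T)-f^*]\le\frac{2\|x^0-z\|^2}{\omega\gamma_{\min}T}.$$

In this setting, the convex bound of Oikonomou & Loizou (2026) has a non-vanishing term proportional to the average slack.

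## 4. Conclusion

A small slack in the Polyak scheduler lets USAM oscillate at sharp minimizers, and convexity turns this oscillation into progress toward flatter ones. This yields a global convergence threshold and a step-size rule that reaches the flattest minimizers.

Three questions remain open. We do not decide the critical case $\gamma_bh(\lambda^*)=2$. Our mini-batch results prove convergence but do not identify the limit. Finally, the analysis covers neither non-convex losses nor normalized SAM.

# Supplementary Material

Appendix A collects one-step inequalities. Appendices B and C prove the results of Sections 2 and 3.

## A. Technical Preliminaries

### A.1 Basic Inequalities

We use $\|g\|^2\le2L\Delta$ and the standard Taylor bounds. For a displacement $v$, the second-order expansion of $f$ has error at most $M\|v\|^3/6$, and the first-order expansion of $\nabla f$ has error at most $M\|v\|^2/2$.

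For convex $L$-smooth $f$ and $\rho\le1/L$, Oikonomou & Loizou (2026, Appendices B and C) prove
$$\|g\|\le\|G\|\le(1+L\rho)\|g\|,\qquad A\ge(1-L^2\rho^2)\Delta .$$
Since $F\le(1+L\rho)\Delta$, it follows that
$$A\ge\omega F\ge\omega\Delta,\qquad A\ge\frac{\omega}{4L}\|G\|^2.\tag{4}$$
Hence every step of (PS) is at least $\min\{\gamma_b,\omega/(4L)\}$. Also, a step smaller than the cap has $q\ge\delta$.

The function $h$ is increasing and $3$-Lipschitz on $[0,L]$.

Suppose two points $x,x'$ and their perturbed points $e,e'$ all lie within distance $r$ of $y$. Then
$$G-G'=\big(h(\nabla^2f(y))+E\big)(x-x'),\qquad\|E\|\le3Mr.\tag{5}$$
Indeed, $G-G'=H_e(I+\rho H_x)(x-x')$, where $H_e$ and $H_x$ are the average Hessians on $[e',e]$ and $[x',x]$. Both are within $Mr$ of $\nabla^2f(y)$, and $\rho L\le1$.

### A.2 Auxiliary Lemmas for the Convergence Analysis

Inequality (7) below is a local version of the inequality for quadratically upper-bounded functions in Goujaud et al. (2022), also used by Orabona & D'Orazio (2025).

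**Lemma A.1 (Distance to a minimizer).** *For every $z\in X^*$ and $\gamma\ge0$,*
$$\|x^+-z\|^2\le\|x-z\|^2-\gamma(2A-q).\tag{6}$$
*If $\lambda(z)\le(1-\varepsilon)\Lambda$ and $0\le m\le\|G\|$, then*
$$\|x^+-z\|^2\le\|x-z\|^2-\gamma(2A-q)-\frac{\gamma m^2}{\Lambda}\Big(1+\varepsilon-\frac{Mm}{3\Lambda^2}\Big).\tag{7}$$

*Proof.* Convexity gives $f(z+v)\ge f(e)+\langle G,z+v-e\rangle$, that is,
$$\langle G,x-z\rangle\ge A+\langle G,v\rangle-(f(z+v)-f^*).$$
Insert this into $\|x^+-z\|^2=\|x-z\|^2-2\gamma\langle G,x-z\rangle+\gamma q$. Taking $v=0$ proves (6). For (7), take $v$ of length $m/\Lambda$ in the direction of $G$. Then $\langle G,v\rangle\ge m^2/\Lambda$, and
$$f(z+v)-f^*\le\frac{(1-\varepsilon)m^2}{2\Lambda}+\frac{Mm^3}{6\Lambda^3}.\qquad\square$$

We will often combine this lemma with $2A-q\ge A-\delta$, which holds when $q\le A+\delta$.

For $p=\rho\Lambda\in[0,1]$, define
$$\theta=1-\frac{p^2}{1+2p}\in\Big[\frac23,1\Big],\qquad \kappa=\frac{\rho}{2(1+2p)},\qquad c=\frac{\theta\bar\gamma}2\in\Big[\frac{\bar\gamma}3,\frac1\Lambda\Big].$$
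Since $2-\theta=(1+p)^2/(1+2p)$ and $\bar\gamma=2/(\Lambda(1+p))$, we have
$$\bar\gamma-c+2\kappa=1/\Lambda.\tag{8}$$

**Lemma A.2 (Change of the loss).** *Let $\rho\Lambda\le1$, $0<\gamma\le\bar\gamma$ and $\zeta=M\|G\|/\Lambda^2$. Then*
$$c\big(F(x)-F(x^+)\big)\le\gamma(2A-q)+\Big(1+\frac{21}2\zeta\Big)\frac q\Lambda .$$

*Proof.* Let $H=\nabla^2f(x)$ and $\tilde G=g+\rho Hg=\nabla F(x)$. Then $\|G-\tilde G\|\le M\rho^2\|g\|^2/2$, and both vectors have norm at most $2\|g\|$.

*Step 1: comparing $F$ with $A$.* Put $A_0=\Delta-\frac{\rho^2}2g^\top Hg$. Expanding both sides verifies the identity
$$(1+2p)\big(A_0+\kappa\|\tilde G\|^2-\theta F(x)\big)=p^2\Big(\Delta-\frac{\|g\|^2}\Lambda+\frac{g^\top Hg}{2\Lambda^2}\Big)+\frac\rho2\|pg-\rho Hg\|^2 .$$
The bracket on the right is at least $-M\|g\|^3/(6\Lambda^3)$, because $f(x-g/\Lambda)\ge f^*$.

Integration by parts gives
$$A=\Delta-\rho^2\int_0^1s\,g^\top\nabla^2f(x+s\rho g)\,g\,ds,$$
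so $A_0\le A+M\rho^3\|g\|^3/3$. Moreover, $\kappa\|\tilde G\|^2\le\kappa\|G\|^2+M\rho^3\|g\|^3$. Now use $\rho\le1/\Lambda$, $\|g\|\le\|G\|$ and $p^2/(1+2p)\le1/3$. As $\frac1{18}+\frac13+1\le\frac32$, we obtain
$$\theta F(x)\le A+\kappa\|G\|^2+\frac{3\zeta}{2\Lambda}\|G\|^2.\tag{9}$$

*Step 2: expanding $F$ along the step.* The Taylor bounds for $f$ and $\nabla f$ show that $F(x+v)$ differs from $F(x)+\langle\tilde G,v\rangle+\frac12v^\top h(H)v$ by at most
$$\frac M6\|v\|^3+\frac\rho2\cdot\frac M2\|v\|^2\big(2\|g\|+2L\|v\|\big)\le M\|v\|^2\Big(\frac\rho2\|g\|+\frac23\|v\|\Big).$$
Take $v=-sG$ with $s\ge0$, replace $\tilde G$ by $G$, and put $B=G^\top h(H)G$. This gives
$$\Big|F(x-sG)-F(x)+s\|G\|^2-\frac{s^2}2B\Big|\le Ms\|G\|^3\Big(\frac{\rho^2}2+\frac{\rho s}2+\frac{2s^2}3\Big).$$
Apply this with $s=\gamma\le2/\Lambda$ and with $s=\bar\gamma/2\le1/\Lambda$. Since $F\ge0$,
$$F(x)-F(x^+)\le q-\frac{\gamma^2}2B+\frac{25}6\zeta q,$$
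$$0\le F(x)-\frac{\bar\gamma}2\|G\|^2+\frac{\bar\gamma^2}8B+\frac56\bar\gamma\zeta\|G\|^2 .$$
Let $u=\gamma/\bar\gamma\le1$. Adding $4u^2$ times the second inequality to the first eliminates $B$:
$$F(x)-F(x^+)\le4u^2F(x)+(1-2u)q+\frac{15}2\zeta q.$$

*Step 3: combining the bounds.* Multiply by $c\le1/\Lambda$, note that $4cu^2=2u\gamma\theta$, and apply (9):
$$c\big(F(x)-F(x^+)\big)\le2u\gamma A+\big[(1-u)c+u(2\kappa-c)\big]q+\frac{21\zeta}{2\Lambda}q .$$
By (8), the square bracket is at most $(1-u)/\Lambda+u(1/\Lambda-\bar\gamma)=1/\Lambda-\gamma$. Finally, $uA\le A$. $\square$

**Lemma A.3 (Convergence of the iterates).** *For a fixed cap, if $\sum_tq_t<\infty$ and $f(x^t)\to f^*$, then $x^t$ converges to a minimizer. This also holds in the setting of Section 3.2.*

*Proof.* For each $z\in X^*$, inequality (6) gives
$$\|x^{t+1}-z\|\le\big(\|x^t-z\|^2+\gamma_bq_t\big)^{1/2}+\nu_t.$$
Thus $\|x^t-z\|^2$ is bounded and its increases are summable, so it converges. A cluster point of $(x^t)$ lies in $X^*$. Taking it as $z$ proves the claim. $\square$

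## B. Proofs for Section 2

**Proof of Proposition 2.1.** With $\delta=0$ we have $q_t\le A_t$. So (6) gives $\|x^{t+1}-\hat x\|\le\|x^t-\hat x\|+\nu_t$. Now use $\sum_t\nu_t\le2\nu$ and the fact that $\lambda$ is $M$-Lipschitz. $\square$

**Proof of Proposition 2.2.** Let $\Gamma=\varepsilon\Lambda^2/(24M)$, $m=\min\{\|G\|,\Gamma\}$ and $F_\tau=\min\{F,\tau\}$. The condition $\delta\le\delta_0$ says that $\tau\le\gamma_{\min}\Gamma^2$. We claim that
$$c\big(F_\tau(x)-F_\tau(x^+)\big)\le U:=\gamma(2A-q)+\Big(1+\frac{7\varepsilon}{16}\Big)\frac{\gamma m^2}\Lambda.\tag{10}$$

*Case 1: $\|G\|>\Gamma$.* By (4), $A\ge\gamma_{\min}\Gamma^2\ge\delta$. Hence $U\ge\gamma\Gamma^2/\Lambda\ge c\tau$, and $c\tau$ bounds the left side of (10).

*Case 2: $\|G\|\le\Gamma$ and $F(x^+)\le\tau$.* The left side is at most $c(F(x)-F(x^+))$. Lemma A.2 gives (10), because $\zeta\le\varepsilon/24$ and $q=\gamma m^2$.

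*Case 3: $F(x^+)>\tau$.* The left side equals $c(F_\tau(x)-\tau)\le0$. If $A\ge\delta$, then $U\ge0$. Otherwise $F(x)\le\delta/\omega$ by (4), and the left side is at most
$$-3c\delta/\omega\le-\bar\gamma\delta\le-\gamma\delta\le U.$$

This proves (10). Add it to (7), where $Mm/(3\Lambda^2)\le\varepsilon/72$. Since $1-\frac7{16}-\frac1{72}\ge\frac12$, we get
$$\Phi(x^+)\le\Phi(x)-\frac{\varepsilon\gamma m^2}{2\Lambda}.$$
Finally, $\gamma m^2\ge\min\{q,\tau\}$. $\square$

**Proof of Proposition 2.3.** We use the two-trajectory argument of Jin et al. (2017). Fix all noise variables except $\xi^{t-1}$, and suppose $b\,h(\lambda(y^t))\ge2(1+\varepsilon)$. Let $J=I-b\,h(\nabla^2f(y^t))$, and let $v$ be a top eigenvector of $\nabla^2f(y^t)$. Then $Jv=-\alpha v$, where $\alpha=\|J\|\ge1+2\varepsilon$.

Call a value of $\xi^{t-1}$ quiet if the resulting sum of the $q_j$ over the window is less than $\sigma$. For a quiet value, every step in the window equals $b$. Also
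$$\sum_jb\|G_j\|\le\sqrt{Wb\sigma},\qquad\|e^j-x^j\|\le b\|G_j\|\le\sqrt{b\sigma}.$$
So $x^t,\dots,x^{t+W}$ and $e^t,\dots,e^{t+W-1}$ all lie within $r$ of $y^t$.

Take two quiet values whose difference $w_0$ is parallel to $v$. By (5), the difference of their trajectories satisfies $w_{j+1}=(J+E_j)w_j$ with $\|E_j\|\le3bMr\le1/(3W)$. Therefore
$$\|w_W-J^Ww_0\|\le\Big[\big(\alpha+\tfrac1{3W}\big)^W-\alpha^W\Big]\|w_0\|\le\tfrac12\alpha^W\|w_0\|.$$
Since $\|w_W\|\le2r$, it follows that $\|w_0\|\le4r\alpha^{-W}$.

Thus the quiet values meet each line parallel to $v$ in a set of length at most $4r\alpha^{-W}$. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. Fubini's theorem now gives the bound. $\square$

## C. Proofs for Section 3

### C.1 Deterministic

We first sum the descent inequality, allowing the cap and slack to vary.

**Lemma C.1 (Summed descent).** *Assume the hypotheses of Proposition 2.2. Suppose that the steps $t_0\le t<t_1$ use caps in $[\gamma_{\min},\bar\gamma]$ and slacks in $[0,\delta]$. For $\eta\ge\sum_{t\ge t_0}\nu_t$, put*
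$$P^2=\|x^{t_0}-z\|^2+\frac{2(\tau+L\eta^2)}\Lambda,\qquad R=P+2\eta .$$
*Then $\|x^t-z\|\le R$ for $t_0\le t\le t_1$, and*
$$\sum_{t=t_0}^{t_1-1}\min\{q_t,\tau\}\le\frac{2\Lambda R^2}\varepsilon,\qquad\sum_{t=t_0}^{t_1-1}\Delta_t\le\frac{5R^2}{\varepsilon\omega\gamma_{\min}}.$$

*Proof.* Where $F\le\tau$, we have $\|\nabla F\|\le2\|g\|\le\sqrt{8L\tau}$. So $F_\tau$ is $\sqrt{8L\tau}$-Lipschitz, and
$$\Phi(x^{t+1})\le\Phi(y^{t+1})+\nu_t\Big(2\|x^{t+1}-z\|+\frac{\sqrt{8L\tau}}\Lambda\Big).$$
Let $\bar R=\max_{t_0\le t\le t_1}\|x^t-z\|$. Sum (2), using $c\tau\le\tau/\Lambda$ and $\eta\sqrt{8L\tau}\le\tau+2L\eta^2$. For $t\le t_1$ this gives
$$\|x^t-z\|^2+\frac\varepsilon{2\Lambda}\sum_{j=t_0}^{t-1}\min\{q_j,\tau\}\le P^2+2\eta\bar R.$$
Hence $\bar R^2\le P^2+2\eta\bar R$, so $\bar R\le R$. The right side is then at most $R^2$, which proves the first two claims.

Next, $q_t-A_t\le\min\{q_t,\tau\}$, so (6) gives
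$$\gamma_tA_t\le\|x^t-z\|^2-\|x^{t+1}-z\|^2+2\nu_tR+\frac2\Lambda\min\{q_t,\tau\}.$$
The sum of the right sides is at most $R^2+4R^2/\varepsilon$. By (4), $\gamma_tA_t\ge\omega\gamma_{\min}\Delta_t$, which proves the last claim. $\square$

**Proof of Theorem 3.1.** Apply Lemma C.1 with $t_0=0$ and $\eta=2\nu$. Jensen's inequality gives the rate. Letting $t_1\to\infty$ shows that $\sum_t\Delta_t$ and $\sum_t\min\{q_t,\tau\}$ are finite. Hence $\sum_tq_t$ is finite, and Lemma A.3 gives convergence. $\square$

**Proof of Theorem 3.2.** Call $z\in X^*$ unstable if $\gamma_bh(\lambda(z))>2$. We first show that, for any $\delta>0$, the iterates almost surely do not converge to an unstable minimizer. This step is the standard cone argument of stable manifold theory; see Ahn et al. (2022) for an analogous statement about GD.

Fix an unstable $z$, and let $J=I-\gamma_bh(\nabla^2f(z))$. Let $\Pi$ be the spectral projection onto the eigenvalues of $J$ below $-1$, and let $\alpha>1$ be their least modulus. The other eigenvalues lie in $[-1,1]$.

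On a small open ball $U_z$ about $z$, we have $\gamma_b\|G\|^2\le\delta$, so the step is $\gamma_b$. Consider two trajectories in $U_z$ driven by the same noise. By (5), if the ball is small enough, their difference evolves as $w^+=(J+E)w$ with $\|E\|\le(\alpha-1)/4$. For $\psi(w)=\|\Pi w\|-\|(I-\Pi)w\|$, it follows that
$$\psi(w^+)\ge\alpha\|\Pi w\|-\|(I-\Pi)w\|-\frac{\alpha-1}2\|w\|\ge\frac{\alpha+1}2\,\psi(w).$$
So two trajectories whose initial difference is a non-zero vector in the range of $\Pi$ cannot both stay in $U_z$ forever.

By Fubini's theorem, for each fixed noise sequence, the starting points that stay in $U_z$ form a null set. For $t\ge1$, the iterate $x^t$ has a density and is independent of $(\xi^j)_{j\ge t}$. Hence the probability of staying in $U_z$ from time $t$ on is zero. Countably many balls $U_z$ cover the unstable minimizers, which proves the claim.

For part 1, choose $z\in X^*$ with $\gamma_bh(\lambda(z))<2$. Since $\rho\lambda(z)<1$, there is $\Lambda>\lambda(z)$ with $\rho\Lambda\le1$ and $\gamma_bh(\Lambda)\le2$. Theorem 3.1 applies with $\varepsilon=1-\lambda(z)/\Lambda$. By the claim, the limit is almost surely not unstable.

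For part 2, the steps are bounded below, so convergence of $x^t$ forces $\|g_t\|\le\|G_t\|\to0$. The limit would be a minimizer, and every minimizer is unstable. $\square$

**Proof of Corollary 3.3.** Let $\sigma=\min\{\delta,(36M)^{-2}(\gamma_bW)^{-3}\}$. In Proposition 2.3 we then have $r\le1/(9M\gamma_bW)$. Take a union bound over $1\le t\le T$. With the stated probability, $\gamma_bh(\lambda(y^t))<2(1+\varepsilon)$ whenever the window starting at $t$ has $\sum q_j<\sigma$. Replacing $y^t$ by $x^t$ costs at most $3\gamma_bM\nu\le1/W$.

Every other window has $\sum\min\{q_j,\tau\}\ge\sigma$, and each step belongs to at most $W$ windows. By Lemma C.1, there are at most $2\Lambda R^2W/(\varepsilon\sigma)$ such windows. $\square$

**Proof of Theorem 3.4.** Let $t_k$ be the first index of epoch $k$, and put $\gamma_{\min}=\min\{b_1,\omega/(4L)\}$. Note that
$$b_1\le b_k\le b_1k^{1/20},\qquad k-1\le t_k\le kW_k,\qquad W_kb_k\delta_k=\mathcal O(k^{-7/20}).$$

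*Step 1: the iterates approach $X^*$.* Let $u_t=\operatorname{dist}(x^t,X^*)$. By (4) and (6), during epoch $k$,
$$u_{t+1}\le\big(u_t^2-\omega\gamma_{\min}\Delta_t+b_k\delta_k\big)^{1/2}+\nu_t .$$
Fix $s>0$. Since $f$ is convex and $X^*$ is compact, $\Delta$ has a positive lower bound on $\{\operatorname{dist}(\cdot,X^*)\ge s\}$. For large $t$ with $u_t\ge s$, the step before noise therefore lowers $u_t^2$ by a fixed amount. The noise is summable, so $u_t<s$ infinitely often.

From such a time, one step reaches distance at most $s+o(1)$. While the distance stays at least $s$, only noise can increase it. Thus $\limsup u_t\le s$, and so $u_t\to0$.

*Step 2: the cap is asymptotically stable at the current point.* Apply Proposition 2.3 to epoch $k$, with $(W,\sigma,\varepsilon)=(W_k,\delta_k,\varepsilon_k)$. The radius is $r_k=\mathcal O(k^{-7/40})$, so $b_kr_kW_k=\mathcal O(k^{-1/40})$, and the proposition applies for large $k$. Its probability bound is at most a polynomial in $k$ times $(1+2k^{-1/20})^{-k^{1/10}}$, which is summable.

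By Borel–Cantelli, almost surely every sufficiently late quiet epoch satisfies $b_kh(\lambda(y^{t_k}))<2(1+\varepsilon_k)$. Such an epoch ends within $r_k$ of $y^{t_k}$, so
$$b_{k+1}h(\lambda(x^{t_{k+1}}))\le(1+\varepsilon_k)\big(2(1+\varepsilon_k)+3b_kMr_k\big)=2+o(1).$$
After an epoch that is not quiet, the left side is at most $b_1h(L)\le2$. Therefore, almost surely,
$$\limsup_{k\to\infty}\ b_kh(\lambda(x^{t_k}))\le2.\tag{11}$$
The rest of the proof is deterministic.

*Step 3: descent away from $Z^*$.* The set $Z^*$ is non-empty and compact. Fix $s>0$. We will show that $\limsup\operatorname{dist}(x^t,Z^*)\le s$. If no minimizer is at distance at least $s/2$ from $Z^*$, this follows from Step 1. Otherwise, let $\lambda_s$ be the minimum of $\lambda$ over those minimizers. Then $\lambda^*<\lambda_s\le L$. Choose $\Lambda\in(\lambda^*,\lambda_s)$ and $\varepsilon=1-\lambda^*/\Lambda$.

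Call epoch $k$ *far* if $\operatorname{dist}(x^{t_k},Z^*)\ge s$. By Step 1, far epochs have $\lambda(x^{t_k})\ge\lambda_s-o(1)$. By (11), all late far epochs have $b_k\le2/h(\Lambda)$. They also have $\delta_k\le\delta_0$.

Lemma C.1 thus applies to any late run of consecutive far epochs. We take $\delta$ to be the first slack of the run, and $z$ to be the point of $Z^*$ nearest to its start. During the run, the distance to $Z^*$ exceeds its initial value by at most $o(1)$, uniformly in the length of the run.

*Step 4: every run of far epochs ends.* Suppose all late epochs were far. The caps would eventually stay below $2/h(\Lambda)$, while the ceiling $b_1/\varepsilon_k$ tends to infinity. Each late quiet epoch would then multiply the cap by $1+\varepsilon_k$. So among the epochs $K<k\le2K$, at most $\mathcal O(K^{1/20})$ consecutive ones could be quiet.

Hence $\Omega(K^{19/20})$ of these epochs would not be quiet. Each of them contributes at least $(2K)^{-1/2}$ to $\sum_t\min\{q_t,\tau\}$. This sum would diverge, contradicting Lemma C.1.

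Thus infinitely many epochs are not far. By (6), during such an epoch the distance to $Z^*$ is at most
$$s+\sqrt{W_kb_k\delta_k}+\sum_{t\ge t_k}\nu_t=s+o(1).$$
By Step 3, it remains at most $s+o(1)$ during the following run of far epochs. Since $s$ was arbitrary, the theorem follows. $\square$

### C.2 Stochastic

Here $g,e,G,A,q$ refer to the sampled function $f_S$. Every point of $X^*$ minimizes every $f_S$, so (4), (6) and (7) apply. We write $D(x)=\|x-z\|^2$.

**Proof of Theorem 3.5.** All constants below are independent of $\delta$, $x$ and $S$. Let $\mathcal B$ be the ball in the statement, and let $N(x)=\operatorname{dist}(x,X^*)^2$. Minimizers are fixed points, so fix $x\in\mathcal B\setminus X^*$. Its projection $y$ onto $X^*$ also lies in $\mathcal B$. Put $v=x-y$ and $N=N(x)$.

Convexity and quadratic growth give $\|\nabla f(x)\|\ge\mu\|v\|/2$. Hence
$$\mathbb E_S\|G\|^2\ge\mu^2N/4,\qquad\|G\|^2\le4L^2N.\tag{12}$$

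*Step 1: an inequality for each batch.* Let $V=\operatorname{span}(X^*-z)$ and $H=\nabla^2f_S(y)$. The gradient of $f_S$ vanishes on the convex set $X^*$, so $HV=\{0\}$. The same holds for $\nabla^2f(y)$.

The projection $v_V$ of $v$ onto $V$ lies in the normal cone of $X^*$ at $y$. So $\operatorname{dist}(y+sv_V,X^*)=s\|v_V\|$ for $s>0$, while $f(y+sv_V)-f^*=\mathcal O(s^3)$. Quadratic growth forces $v_V=0$. Thus $v$ and $h(H)v$ are orthogonal to $V$.

Taylor expansion at $y$ gives
$$G=h(H)v+\mathcal O(N),\qquad A=\tfrac12v^\top h(H)(I-\rho H)v+\mathcal O(N^{3/2}).$$
Since $X^*\subseteq y+V$, we also get
$$N(x^+)\ge\|v-\gamma h(H)v\|^2-\mathcal O(N^{3/2}).$$
Together with (7) for $m=\|G\|$, these imply
$$D(x^+)-D(x)+\frac\theta2\big(N-N(x^+)\big)\le\gamma\,v^\top\varphi(H)v-\frac{\varepsilon q}\Lambda+\mathcal O(N^{3/2}),$$
where
$$\varphi(s)=h(s)\Big[\rho s-1+\theta+\Big(\big(1-\tfrac\theta2\big)\gamma-\tfrac1\Lambda\Big)h(s)\Big].$$
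By (8) and $\gamma\le\bar\gamma$, for $s\ge0$,
$$\varphi(s)\le h(s)\big[\rho s-1+\theta-2\kappa h(s)\big]=-\frac{h(s)(p-\rho s)^2}{1+2p}\le0 .$$
So, for some constants $c_1,C>0$,
$$D(x^+)-D(x)+\frac\theta2\big(N-N(x^+)\big)\le-c_1\|G\|^2+CN^{3/2}.\tag{13}$$
After decreasing $c_1$, (4) and (6) also give
$$D(x^+)-D(x)\le-c_1\|G\|^2+\gamma_b\delta,\qquad N(x^+)\le N+\gamma_b\delta.\tag{14}$$

*Step 2: truncation.* Let $\beta=c_1\mu^2/8$. Choose $K\ge\max\{1,2\gamma_b,4\gamma_b/\beta,1/\beta\}$, and set
$$\tau=K\delta,\qquad\Psi(x)=D(x)-\frac\theta2\min\{N(x),\tau\},\qquad N'=\min\{N,K\tau\}.$$
Take $\delta$ small enough that $C\sqrt{K\tau}\le\beta/2$. We claim that
$$\Psi(x^+)-\Psi(x)\le Y:=N'\Big(\beta-c_1\frac{\|G\|^2}N\Big).\tag{15}$$

- If $N\le\tau/2$, then $N(x^+)\le\tau$ by (14), and (13) gives (15).
- If $\tau/2<N\le K\tau$, use $\min\{N,\tau\}-\min\{N(x^+),\tau\}\le\max\{N-N(x^+),0\}$. By (13) and (14), the increment is at most $-c_1\|G\|^2+CN^{3/2}+\gamma_b\delta$. Each of the last two terms is at most $\beta N/2$.
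- If $N>K\tau$, then by (14) the increment is at most $-c_1\|G\|^2+\tau$. Here $\tau\le\beta N'$ and $N'\le N$.

*Step 3: supermartingales.* By (12), $\mathbb E_SY\le-\beta N'$ and $|Y|\le C'N'\le C'K^2\delta$ for a constant $C'$. Since $e^u\le1+u+u^2$ for $|u|\le1$, there is a constant $a_1>0$ with $\mathbb E_Se^{a_1Y/\delta}\le1$.

Therefore $\exp(a_1\Psi(x^t)/\delta)$, stopped on leaving $\mathcal B$, is a non-negative supermartingale. If $\mathcal B$ has radius $R_{\mathcal B}$, the maximal inequality bounds the probability of leaving by
$$\exp\Big(-\frac{a_1}\delta\Big(R_{\mathcal B}^2-D(x^0)-\frac\tau2\Big)\Big).$$
For small $\delta$, this is at most $e^{-a/\delta}$ with a constant $a>0$.

Finally, $\Psi$ is bounded below, so (15) shows that the sum of the $N'_t$ before the exit time has finite expectation. On the event of never leaving $\mathcal B$, we therefore have $\sum_tN(x^t)<\infty$ almost surely. By smoothness, $\sum_t(f(x^t)-f^*)$ and $\sum_tq_t$ are then finite. Lemma A.3 completes the proof. $\square$

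**Proof of Theorem 3.6.** Let $\Gamma=\varepsilon\Lambda^2/(24M)$. If $\|G\|\le\Gamma$, apply (7) with $m=\|G\|$. Since $\gamma\le1/\Lambda$, this gives $D(x^+)\le D(x)-2\gamma A$.

If $\|G\|>\Gamma$, then $A\ge\gamma_{\min}\Gamma^2\ge4\delta$ by (4). So (6) gives $D(x^+)\le D(x)-\gamma A/2$.

In both cases, (4) yields
$$D(x^+)\le D(x)-\frac{\omega\gamma_{\min}}2\big(f_S(x)-f_S(z)\big).$$
Take expectations, sum over $t<T$, and apply Jensen's inequality. $\square$
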